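# On the Limits of Second Order Sufficient Conditions in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

Ioffe's second order sufficient condition for minimizing $g(F(x))$ on a set, with $g$ sublinear, is stated for arbitrary Banach spaces. We determine its reach when $F$ takes values in $L^q$, $q<\infty$. For problems in $L^p$ with pointwise bounds, its hypotheses can be met if and only if $L^p$ or $L^{p/2}$ embeds in $L^q$, apart from bang-bang points in $L^1$. If the critical cone contains a copy of $\ell_p^n$ along which the constraint set is flat, the best possible normalized coercivity constant has order $n^{-\alpha(p,q)}$, and we compute the exponent for all $p$ and $q$. In the last section we find the order of the best constant for problems with $k$ inequality constraints, $n^5\le k\le 2^n$. For $p\ne2,\infty$, a constant independent of $n$ requires exponentially many constraints.

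*Keywords:* Second order sufficient condition, composite optimization, critical cone, two-norm discrepancy, quadratic mapping.

*2020 Mathematics Subject Classification:* 49K27, 90C48, 46B07, 46G25.

## 1. Introduction

We study the scope of the second order sufficient condition obtained by Ioffe [10] for the problem of minimizing

$$J(x)=g(F(x)),\quad\text{s.t. } x\in U\subset X. \tag{1}$$

Here $F$ acts between Banach spaces $X$ and $Y$, and $g$ is continuous and sublinear. The condition requires a second order expression to be at least $c_0\|h\|^2$ along critical directions $h$. It extends a theorem of Frankowska and Osmolovskii [6] for smooth costs, and it makes no assumption on the spaces.

For a smooth cost without constraints, such an inequality forces $X$ to be isomorphic to a Hilbert space, since the Hessian defines an equivalent norm. This is the origin of the two-norm discrepancy in optimal control (see [3, 9]). Composite costs can escape the restriction. For instance, $F(x)=x^2$ maps $L^4$ into $L^2$, and if $g$ is the norm, then all hypotheses of [10] hold at zero. We ask how much the composite form can gain, and at what price.

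Let $1\le p\le\infty$, $1\le q<\infty$ and $Y=L^q=L^q[0,1]$. Set

$$\Sigma_q=[q,2]\cup[2q,4]\quad\text{if } q\le2,\qquad \Sigma_q=\{2,4,q,2q\}\quad\text{if } q\ge2 .$$

Our answers are as follows.

- If $U\subset L^p$ is defined by pointwise bounds and is not a single point, the hypotheses of [10] can be satisfied if and only if $p\in\Sigma_q$, or $p=1$ and the reference point is bang-bang (Theorem 4.2). At an interior point of $U$, quadratic growth itself is impossible for $p\notin\Sigma_q$, so no refinement of the hypotheses can deliver it (Theorem 4.3).
- If the critical cone contains a copy of $\ell_p^n$ along which $U$ is flat, the largest possible normalized $c_0$ has order $n^{-\alpha(p,q)}$. The exponent is given by one formula, (7) below (Theorem 3.2).
- If all simple functions are flat critical directions in $L^p$, the strongest rearrangement invariant norm in which the condition can hold is that of $L^r$. Here $r$ is the largest element of $\Sigma_q$ not exceeding $p$ (Theorem 4.5).
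- For a mathematical programming problem with $k$ inequality constraints whose critical cone contains $\ell_p^n$, $p<\infty$, we find the order of the best normalized $c_0$ for $n^5\le k\le2^n$ (Theorem 5.1).

The closest earlier work belongs to Banach space theory. The least distortion of a *linear* embedding of $\ell_p^n$ in $L^q$ is known. In the hardest range $2<p<q$ it was found by Figiel, Johnson and Schechtman [5], building on [11]; see [15, Section 1.5] for an account. The main estimate below is a quadratic counterpart of that result. From it we borrow two ideas: testing on sparse random vectors, and combining two norms in the extremal example.

For $q=2$, the squared norm of a quadratic mapping is a quartic polynomial. In this case the qualitative restriction $p\in\{2,4\}$ goes back to the theory of separating polynomials begun by Kurzweil [12]. That theory, including smooth separating mappings between sequence spaces, is presented in [8]. The rate for $p=1$, $q=2$ follows from results of Barvinok and Veomett on polynomial approximation of the cross-polytope; see [13] and the references there. For squares of linear functionals, the question of Section 5 is that of approximating a ball by polytopes [2, 4]. We are not aware of an earlier determination of the rates for general quadratic mappings into $L^q$, or for maxima of general quadratic forms.

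The second section recalls the hypotheses of [10] and proves two moment estimates. The third contains the main quantitative result, and the fourth applies it to problems in $L^p$. The fifth is devoted to inequality constraints.

## 2. Preliminaries

Let $\bar x\in U$. The tangent cone $T(U,\bar x)$ consists of the $h$ with $d(\bar x+\tau_mh,U)=o(\tau_m)$ for some $\tau_m\downarrow0$. The second order tangent set $T^2(U,\bar x;h)$ consists of the $v$ with $d(\bar x+\tau_mh+\tau_m^2v,U)=o(\tau_m^2)$ for some $\tau_m\downarrow0$. Substituting $\tau+\tau^2$ for $\tau$ shows that

$$v\in T^2(U,\bar x;h)\ \Longrightarrow\ v+h\in T^2(U,\bar x;h) \tag{2}$$

(see [10, Proposition 2.3]).

Write $\bar y=F(\bar x)$, $A=F'(\bar x)$ and $B=F''(\bar x)$, and let $L>0$ be a Lipschitz constant of $g$. The critical cone is $K_c=\{h\in T(U,\bar x):\ g'(\bar y;Ah)\le0\}$. According to [10, Theorem 4.1], $\bar x$ is a local minimum in (1) under the following four hypotheses. We keep the labels of the first three.

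(H₁) $g$ is sublinear and continuous.

(H₂) $F$ is $C^1$ near $\bar x$ and twice Fréchet differentiable at $\bar x$.

(H₄) Each $\lambda>0$ admits an $\varepsilon>0$ with the following property. If $u\in U-\bar x$, $\|u\|\le\varepsilon$ and $g'(\bar y;Au)\le\varepsilon\|u\|$, then some $h\in K_c$ and $v\in T^2(U,\bar x;h)$ satisfy $\|h-u\|\le\lambda\|u\|$ and $\|h+v-u\|\le\lambda\|u\|^2$.

(C) For some $c_0>0$ and all $h\in K_c$, $v\in T^2(U,\bar x;h)$,
$$\sup_{y^*\in\partial g(\bar y)}\langle y^*,Av+\tfrac12B(h,h)\rangle\ge c_0\|h\|^2 .$$

We call the elements of $K_0=\{h\in K_c:\ 0\in T^2(U,\bar x;h)\}$ *flat critical directions*. If $U$ is convex, every critical $h$ with $\bar x+\tau h\in U$ for some $\tau>0$ is flat. Condition (C) implies

$$L\|B(h,h)\|\ge2c_0\|h\|^2,\qquad h\in K_0. \tag{3}$$

A *quadratic mapping* is a mapping $P(h)=\mathcal B(h,h)$ with $\mathcal B$ bounded, symmetric and bilinear. We put $\|P\|=\|\mathcal B\|$.

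**Proposition 2.1.** *Let $U$ be convex, $P:X\to Y$ quadratic, $F(x)=P(x-\bar x)$ and $g(y)=\|y\|$. Then* (H₁), (H₂), (H₄) *hold and $K_c=T(U,\bar x)$. If $\|P(h)\|\ge c_0\|h\|^2$ on $T(U,\bar x)$, then* (C) *holds.*

**Proof.** We have $A=0$, $\bar y=0$ and $\frac12B(h,h)=P(h)$, and $\partial g(0)$ is the dual unit ball. In (H₄) take $h=u$ and $v=0$. □

Set $S_q=[q,2]$ if $q\le2$ and $S_q=\{2,q\}$ if $q\ge2$, so that $\Sigma_q=S_q\cup2S_q$. It is classical that $L^r$ embeds in $L^q$ exactly when $r\in S_q$, and that the embedding can then be chosen isometric (see [14, 15]). We identify $L^q([0,1]^2)$ and $L^q\oplus_qL^q$ with $L^q$, and we regard $\ell_r^n$ as a subspace of $L^r$.

**Proposition 2.2.** *For every $r\in\Sigma_q$ there is a quadratic $P_r:L^r\to L^q$ with $\|P_r\|=1$ and $\|P_r(h)\|_q=\|h\|_r^2$ for all $h$.*

**Proof.** If $r\in S_q$, take an isometry $I:L^r\to L^q$ and set $P_r(h)(\omega,\omega')=Ih(\omega)Ih(\omega')$. If $r/2\in S_q$, take an isometry $I:L^{r/2}\to L^q$ and set $P_r(h)=I(h^2)$. □

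In the next two propositions, $\zeta$ is a random variable with finitely many values and $\xi=(\xi_1,\dots,\xi_n)$ consists of independent copies of $\zeta$. The $\epsilon_i$ are independent random signs, $r\vee s=\max\{r,s\}$, and $C$ denotes constants depending only on $q$.

We use Khintchine's inequality and two bounds for independent centered variables $Z_i$, due to Rosenthal [17] and to von Bahr and Esseen [1], respectively:

$$\mathbb E\Big|\sum Z_i\Big|^q\le C\Big(\sum\mathbb EZ_i^2\Big)^{q/2}+C\sum\mathbb E|Z_i|^q\qquad(q\ge2), \tag{4}$$

$$\mathbb E\Big|\sum Z_i\Big|^q\le2\sum\mathbb E|Z_i|^q\qquad(1\le q\le2). \tag{5}$$

**Proposition 2.3.** *Let $0<s\le\infty$, let $\mu$ be a finite measure, and let $T:\mathbb R^n\to L^q(\mu)$ be linear with $\|Tx\|\le\|x\|_s$. Then $(\mathbb E\|T\xi\|^q)^{1/q}\le C\,\Phi_s(\zeta)$, where*

$$\Phi_s(\zeta)=n^{1/(1\vee s)}|\mathbb E\zeta|+\max_{r\in S_q}n^{1/(r\vee s)}\|\zeta\|_r .$$

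**Proof.** Put $y_i=Te_i$. Then $\|y_i\|\le1$ and $\|\sum y_i\|\le n^{1/(1\vee s)}$. Since $\|\zeta-\mathbb E\zeta\|_r\le2\|\zeta\|_r$, we may assume that $\mathbb E\zeta=0$. Let $G=(\sum y_i^2)^{1/2}$. By Khintchine's inequality,
$$\|G\|_q\le C\Big(\mathbb E\Big\|\sum\epsilon_iy_i\Big\|^q\Big)^{1/q}\le Cn^{1/s}.$$

Let $q\ge2$. The triangle inequality in $L^{q/2}$ gives $\|G\|_q\le n^{1/2}$. Also $(\sum\|y_i\|^q)^{1/q}\le\min\{n^{1/q},\|G\|_q\}$. Applying (4) pointwise and integrating, we get
$$(\mathbb E\|T\xi\|^q)^{1/q}\le Cn^{1/(2\vee s)}\|\zeta\|_2+Cn^{1/(q\vee s)}\|\zeta\|_q .$$

Let $q<2$. There are three cases.

- If $s\ge2$, the pointwise bound $\mathbb E|\sum\xi_iy_i|^q\le\|\zeta\|_2^qG^q$ gives the claim with $r=2$.
- If $s\le q$, then (5) gives it with $r=q$.
- If $q<s<2$, then $\mathbb E\|T\xi\|^q\le(\mathbb E\|\xi\|_s^s)^{q/s}=n^{q/s}\|\zeta\|_s^q$, and we take $r=s$. □

The next proof decouples a quadratic expression and iterates a linear estimate, as is usual for $U$-statistics (cf. [7]). What matters here is that the diagonal acts on $\ell_{p/2}^n$.

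**Proposition 2.4.** *Let $\mathcal B:\ell_p^n\times\ell_p^n\to L^q$ be bilinear with $\|\mathcal B\|\le1$. Then*

$$\mathbb E\|\mathcal B(\xi,\xi)\|\le C\Big(n^{2/p}(\mathbb E\zeta)^2+\max_{r\in\Sigma_q}n^{2/(r\vee p)}\|\zeta\|_r^2\Big). \tag{6}$$

**Proof.** Define $\Delta z=\sum z_i\mathcal B(e_i,e_i)$. Let $\sigma$ be a uniformly random subset of $\{1,\dots,n\}$, and let $x_\sigma$ be the restriction of $x$ to $\sigma$, extended by zero. Then
$$\mathcal B(x,x)=\Delta(x_1^2,\dots,x_n^2)+4\,\mathbb E_\sigma\mathcal B(x_\sigma,x_{\sigma^c}).$$

We begin with the diagonal part. The identity
$$\Delta z=\mathbb E\,\mathcal B\Big(\sum\epsilon_i|z_i|^{1/2}e_i,\ \sum\epsilon_i(\operatorname{sign}z_i)|z_i|^{1/2}e_i\Big)$$
shows that $\|\Delta z\|\le\|z\|_{p/2}$. By Proposition 2.3, the expected norm of the diagonal part is at most a constant times
$$\Phi_{p/2}(\zeta^2)=n^{2/(2\vee p)}\|\zeta\|_2^2+\max_{r\in2S_q}n^{2/(r\vee p)}\|\zeta\|_r^2 .$$

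Now fix $\sigma$. Let $\xi'$ be an independent copy of $\xi$ on a finite probability space $\Omega'$. Then $\mathcal B(\xi_\sigma,\xi_{\sigma^c})$ has the same distribution as $\mathcal B(\xi_\sigma,\xi'_{\sigma^c})$. By Proposition 2.3, applied for each fixed $x$, the linear mapping
$$x\mapsto\mathcal B(x_\sigma,\xi'_{\sigma^c})\in L^q(\Omega'\times[0,1])$$
has norm at most $C\Phi_p(\zeta)$ on $\ell_p^n$. A second application, to this mapping, gives $\mathbb E\|\mathcal B(\xi_\sigma,\xi'_{\sigma^c})\|\le C\Phi_p(\zeta)^2$.

Both $\Phi_{p/2}(\zeta^2)$ and $\Phi_p(\zeta)^2$ are bounded by a multiple of the right side of (6). □

## 3. Basic model – the best constant

From now on $t=2/p$ and $E=\{2/r:\ r\in\Sigma_q\}$. If $t\in E$, set $\alpha=\alpha(p,q)=0$. Otherwise, let $(a,b)$ be the component of $\mathbb R\setminus E$ containing $t$, and set

$$\alpha(p,q)=\frac{(t-a)(b-t)}{b-a}. \tag{7}$$

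This is understood as $b-t$ if $a=-\infty$, and as $t-a$ if $b=+\infty$. Define $\alpha_+(p,q)$ in the same way, with $E\cup\{2\}$ in place of $E$. Thus $\alpha=0$ if and only if $p\in\Sigma_q$, and $\alpha_+=0$ if and only if $p\in\Sigma_q\cup\{1\}$.

**Proposition 3.1.**

(a) *If $\mathcal B:\ell_p^n\times\ell_p^n\to L^q$ is bilinear and $\|\mathcal B(h,h)\|\ge c\|h\|_p^2$ for all $h$, then $c\le C_q\|\mathcal B\|n^{-\alpha}$.*

(b) *There is a quadratic $P:\ell_p^n\to L^q$ with $\|P\|\le2$ and $\|P(h)\|\ge n^{-\alpha}\|h\|_p^2$ for all $h$.*

*Both statements remain true with $\alpha_+$ in place of $\alpha$ when "all $h$" is replaced by "all $h\ge0$".*

**Proof.** If $t\in E$, then (a) is trivial and (b) is Proposition 2.2. Let $t\notin E$.

(a) We may assume that $\|\mathcal B\|=1$. Take a real $m\in[1,n]$ and put $\rho=m/n$. Let $\zeta$ equal $1$ and $-1$ with probability $\rho/2$ each, and $0$ otherwise. The number $\nu$ of nonzero coordinates of $\xi$ satisfies $\mathbb E\nu=m$ and $\mathbb E\nu^2\le2m^2$. By the Paley–Zygmund inequality,

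$$\mathbb P\{\nu\ge m/2\}\ge1/8. \tag{8}$$

Hence $\mathbb E\|\xi\|_p^2\ge m^t/32$. Since $\|\zeta\|_r^2=\rho^{2/r}$, inequality (6) gives
$$c\,m^t\le C\max_{\beta\in E}n^{\min\{\beta,t\}}\rho^\beta .$$

A term with $\beta\le a$ equals $m^\beta$ and is at most $m^a$. A term with $\beta\ge b$ is at most $n^t\rho^b=m^t\rho^{b-t}$. Therefore
$$c\le C\max\{m^{-(t-a)},\ (m/n)^{b-t}\},$$
where an entry with an infinite endpoint is omitted. Choose $m=n^{(b-t)/(b-a)}$ if both endpoints are finite, $m=1$ if $a=-\infty$, and $m=n$ if $b=+\infty$. In each case we get $c\le Cn^{-\alpha}$.

(b) Suppose that both endpoints are finite. Then $2/b<p<2/a$, so
$$\|h\|_{2/a}\le\|h\|_p,\qquad\|h\|_{2/b}^2\le n^{b-t}\|h\|_p^2 .$$
Hence the mapping
$$P=(P_{2/a},\ n^{t-b}P_{2/b}):\ \ell_p^n\to L^q\oplus_qL^q$$
has norm at most $2$. With $\vartheta=(t-a)/(b-a)$, Hölder's inequality gives
$$\|h\|_p^2\le\|h\|_{2/a}^{2(1-\vartheta)}\|h\|_{2/b}^{2\vartheta}\le n^{\vartheta(b-t)}\|P(h)\|=n^\alpha\|P(h)\| .$$
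If $b=+\infty$, keep only the first component and use $\|h\|_p^2\le n^{t-a}\|h\|_{2/a}^2$. If $a=-\infty$, keep only the second and use $\|h\|_p\le\|h\|_{2/b}$.

It remains to treat $h\ge0$. In (a), let $\zeta=1$ with probability $\rho$ and $\zeta=0$ otherwise. The first term in (6) becomes $n^t\rho^2$, which is the term belonging to $\beta=2$. In (b), take for the exponent $r=1$ the mapping $h\mapsto(\sum h_i)^2y_0$, where $\|y_0\|=1$. It has norm one on $\ell_1^n$, and its value at $h\ge0$ has norm $\|h\|_1^2$. The rest of the argument is unchanged. □

**Theorem 3.2.** *Let $1\le p\le\infty$, $1\le q<\infty$ and $Y=L^q$.*

(a) *Assume* (H₁), (H₂) *and* (C). *If $K_0$ contains a subspace isometric to $\ell_p^n$, then*
$$c_0\le C_q\,L\,\|F''(\bar x)\|\;n^{-\alpha(p,q)} .$$

(b) *For every $n$ there is a problem* (1) *with $U=K_0=X=\ell_p^n$, $L=1$ and $\|F''(\bar x)\|\le1$ that satisfies* (H₁), (H₂), (H₄) *and* (C) *with $c_0=\frac14n^{-\alpha(p,q)}$.*

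*If $K_0$ is only assumed to contain the nonnegative orthant of such a subspace, then* (a) *holds with $\alpha_+$. Statement* (b) *holds with $\alpha_+$ for $U=K_0=\mathbb R^n_+$.*

**Proof.** Statement (a) follows from (3) and Proposition 3.1(a). For (b), apply Proposition 2.1 at $\bar x=0$ to $P/4$, with $P$ taken from Proposition 3.1(b). □

**Remark 3.3.** A subspace of codimension $d$ in $\ell_p^N$ contains an isometric copy of $\ell_p^n$ with $n=\lfloor N/(d+1)\rfloor$. To see this, choose a unit vector of the subspace supported in each of $n$ disjoint blocks of $d+1$ coordinates. So a bounded number of linear restrictions on the critical directions does not change the rate.

For piecewise constant controls on $N$ intervals, the theorem therefore describes the unavoidable decay of $c_0$ under mesh refinement. For example, $\alpha(3,2)=1/9$, $\alpha(\infty,2)=1/2$ and $\alpha(3,1)=0$. □

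## 4. Basic model – admissible spaces and norms

Theorem 3.2 assumes that there are many critical directions. In infinite dimensions this assumption can be dropped, because (H₄) also controls the directions that are not critical.

**Lemma 4.1.** *Assume* (H₁) *and* (H₂), *and let $V\subset X$ be a cone. There is a $\kappa>0$ such that*

$$\|Aw\|^2+\|B(w,w)\|\ge\kappa\|w\|^2,\qquad w\in V, \tag{9}$$

*in each of the following cases.*

(a) (H₄) *and* (C) *hold, each $w\in V$ satisfies $\bar x+\tau w\in U$ for all small $\tau>0$, and every nonempty set $T^2(U,\bar x;h)$ contains $0$.*

(b) (H₄) *and* (C) *hold, and there is a $\delta>0$ such that $\bar x+w\in U$ whenever $w\in V$, $\|w\|\le\delta$.*

(c) *$J(x)\ge J(\bar x)+c\|x-\bar x\|^2$ in a neighborhood of $\bar x$ in $X$, for some $c>0$.*

**Proof.** It suffices to bound $\max\{\|Aw\|,\|B(w,w)\|\}$ away from zero for unit vectors $w\in V$.

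In cases (a) and (b), choose $\lambda\in(0,1/2]$ with $\lambda L(\|A\|+\frac32\|B\|)\le c_0/8$, and take $\varepsilon$ from (H₄). If $L\|Aw\|>\varepsilon$, there is nothing to prove. Otherwise (H₄) applies to $u=\tau w$ whenever $0<\tau\le\varepsilon$ and $\bar x+u\in U$. The resulting $h$ and $v$ satisfy
$$\|h\|\ge\tau/2,\qquad \|B(h,h)\|\le\tau^2\big(\|B(w,w)\|+3\lambda\|B\|\big),$$
$$\|A(h+v)\|\le\tau\|Aw\|+\lambda\|A\|\tau^2 .$$

In case (a) we have $h\in K_0$, and (3) yields $L\|B(w,w)\|\ge c_0/4$.

In case (b) take $\tau=\min\{\varepsilon,\delta\}$, which does not depend on $w$. By (2), we may apply (C) to the pair $(h,h+v)$. This gives
$$\tau^{-1}L\|Aw\|+\tfrac12L\|B(w,w)\|\ge c_0/8 .$$

In case (c), Taylor's formula provides a $\tau>0$ such that, for all unit vectors $w$,
$$c\tau^2\le L\|F(\bar x+\tau w)-\bar y\|\le L\tau\|Aw\|+\tfrac12L\tau^2\|B(w,w)\|+\tfrac12c\tau^2 .$$
The required bound follows in all three cases. □

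Let now $X=L^p$ and

$$U=\{x\in L^p:\ \varphi\le x\le\psi\ \text{ a.e.}\}. \tag{10}$$

Here $\varphi$ and $\psi$ are measurable, possibly with infinite values, and $\varphi<\psi$ on a set of positive measure. In particular, $U=X$ is allowed. A point $\bar x\in U$ is *bang-bang* if $\bar x(\omega)\in\{\varphi(\omega),\psi(\omega)\}$ almost everywhere.

**Theorem 4.2.** *Let $1\le p\le\infty$, $1\le q<\infty$, $X=L^p$ and $Y=L^q$. Let $U$ be given by* (10), *and let $\bar x\in U$. There exist $g$ and $F$ satisfying* (H₁), (H₂), (H₄) *and* (C) *at $\bar x$ if and only if either $p\in\Sigma_q$, or $p=1$ and $\bar x$ is bang-bang.*

**Proof.** The cone $T(U,\bar x)$ is the closure of the cone generated by $U-\bar x$. Hence its elements are nonnegative where $\bar x=\varphi$ and nonpositive where $\bar x=\psi$.

If $p\in\Sigma_q$, apply Proposition 2.1 to $P_p$. If $p=1$ and $\bar x$ is bang-bang, apply it to $P(h)=(\int\chi h)^2y_0$. Here $\|y_0\|=1$, $\chi=1$ where $\bar x=\varphi$, and $\chi=-1$ elsewhere.

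Conversely, let the four hypotheses hold. We first show that, for $p<\infty$, every nonempty $T^2(U,\bar x;h)$ contains $0$. Suppose that $\bar x+\tau_mh+\tau_m^2v_m\in U$, with $\tau_m\downarrow0$ and $v_m\to v$ in $L^p$. Let $d_m(\omega)$ be the distance from $\bar x(\omega)+\tau_mh(\omega)$ to $[\varphi(\omega),\psi(\omega)]$. By the sign conditions on $h$, for almost every $\omega$ we have $d_m(\omega)=0$ when $m$ is large. Moreover $\tau_m^{-2}d_m\le|v_m|$, so
$$\tau_m^{-2}d_m\le\min\{\tau_m^{-2}d_m,|v|\}+|v_m-v| .$$
By dominated convergence, $d(\bar x+\tau_mh,U)=\|d_m\|_p=o(\tau_m^2)$, as claimed.

If $\bar x$ is not bang-bang, there are a $\delta>0$ and a set $\Omega$ of positive measure on which $\varphi+\delta\le\bar x\le\psi-\delta$. Let $V$ be the space of bounded functions vanishing outside $\Omega$. If $\bar x$ is bang-bang, we can still choose $\delta$ and $\Omega$ so that one of these two inequalities holds on $\Omega$. We then keep in $V$ only the functions of the corresponding sign. Lemma 4.1 gives (9), by case (a) if $p<\infty$ and by case (b) if $p=\infty$.

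Consider the bounded bilinear mapping
$$\mathcal B(x,y)=\big(Ax\otimes Ay,\ B(x,y)\big)\in L^q([0,1]^2)\oplus_qL^q .$$
By (9), $\|\mathcal B(w,w)\|\ge\frac\kappa2\|w\|^2$ on $V$. Split $\Omega$ into $n$ sets of equal measure. Their indicators, suitably normalized and signed, span an isometric copy of $\ell_p^n$. This copy lies in $V$ in the first case, and its nonnegative orthant lies in $V$ in the bang-bang case.

Neither $\kappa$ nor $\|\mathcal B\|$ depends on $n$. So Proposition 3.1 forces $\alpha=0$ in the first case and $\alpha_+=0$ in the second. □

At interior points, the obstruction does not depend on the form of the hypotheses.

**Theorem 4.3.** *Let $1\le p\le\infty$, $1\le q<\infty$, $X=L^p$ and $Y=L^q$. There exist $g$ and $F$ satisfying* (H₁) *and* (H₂) *with*
$$J(x)\ge J(\bar x)+c\|x-\bar x\|_p^2$$
*for some $c>0$ and all $x\in X$ near $\bar x$ if and only if $p\in\Sigma_q$.*

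**Proof.** If $p\in\Sigma_q$, take $F(x)=P_p(x-\bar x)$ and $g(y)=\|y\|$. Conversely, Lemma 4.1(c) gives (9) with $V=X$, and we conclude as in the preceding proof. □

The necessity parts of both theorems extend to any $Y$ isomorphic to a subspace of $L^q$, since their proofs only use inequality (9). This covers Sobolev spaces $W^{1,q}[0,1]$. It also covers the space $\mathbb R^{k+1}\times L^q$, to which [10, Section 5] reduces problems with $k$ inequality constraints and an $L^q$-valued equality constraint.

**Example 4.4.** Some restriction on $U$ and on $Y$ is needed in Theorem 4.2.

Let $Z$ be any Banach space, and minimize $s$ on $U=\{(x,s)\in Z\times\mathbb R:\ s\ge\|x\|^2\}$. At the origin $K_c=Z\times\{0\}$, and the second order tangent set along $(h,0)$ is $\{(v,s):s\ge\|h\|^2\}$. So (C) holds. Hypothesis (H₄) holds as well, with the decomposition $(x,s)=(x,0)+(0,s)$. Here the curvature of $U$ supplies the coercivity.

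Likewise, every separable $X$ is admissible when $Y=C[0,1]$. Take an isometry $I:X\to C[0,1]$ and apply Proposition 2.1 to $P(h)=(Ih)^2$. □

When $p\notin\Sigma_q$, the usual remedy is to put a weaker norm on the right side of (C). We can identify the best choice. Call a norm $N$ on the simple functions *rearrangement invariant* if $N(h)$ depends only on the distribution of $|h|$.

**Theorem 4.5.** *Let $1\le p\le\infty$, $1\le q<\infty$, $X=L^p$ and $Y=L^q$. Assume* (H₁) *and* (H₂), *and assume that $K_0$ contains all simple functions. Suppose that, for simple $h$, the inequality in* (C) *holds with right side $N(h)^2$, where $N$ is a rearrangement invariant norm. Then $\Sigma_q$ contains a number not exceeding $p$. If $r$ is the largest such number, then*
$$N(h)\le C_q\,(L\|B\|)^{1/2}\,\|h\|_r$$
*for all simple $h$. Conversely, whenever $r$ exists, the choice $N=\|\cdot\|_r$ is possible.*

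**Proof.** For the last statement take $U=X$, $\bar x=0$, $F=P_r$ and $g(y)=\|y\|$.

As in (3), we have $2N(h)^2\le L\|B(h,h)\|$ for simple $h$. This settles the case $p\in\Sigma_q$, so let $p\notin\Sigma_q$. Fix a simple function $f\ne0$, and let $\zeta$ be symmetric with $|\zeta|$ distributed as $|f|$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_n$ and put $h_n=\sum\xi_i\mathbf 1_{I_i}$. Since $\|\sum x_i\mathbf 1_{I_i}\|_p=n^{-1/p}\|x\|_p$, inequality (6) yields
$$\mathbb E\,N(h_n)^2\le CL\|B\|\max_{s\in\Sigma_q}n^{2/(s\vee p)-2/p}\|f\|_s^2 .$$
The terms with $s>p$ tend to zero uniformly, because $\Sigma_q$ is compact and does not contain $p$. The terms with $s\le p$, if there are any, are at most $\|f\|_r^2$.

It remains to bound $N(h_n)$ from below. Write $f=f'+f''$ by halving each level set of $|f|$. Then $N(f)\le2N(f')$. By the law of large numbers, with probability tending to one, $|h_n|$ takes each value of $|f|$ on a set of at least half the original measure. On this event, some restriction $|h_n|\mathbf 1_S$ has the distribution of $|f'|$. Restriction does not increase $N$, since $h\mathbf 1_S$ is the mean of $h$ and $h(\mathbf 1_S-\mathbf 1_{S^c})$. Therefore
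$$\liminf_{n\to\infty}\mathbb E\,N(h_n)^2\ge N(f)^2/4>0,$$
and both assertions follow. □

For $X=L^\infty$ the best norm is thus that of $L^{\max\{4,2q\}}$. In particular, when $Y$ is a Hilbert space, the customary $L^2$ norm can be improved to $L^4$ and no further.

## 5. A mathematical programming problem

Consider the problem

$$\text{minimize } f_0(x),\quad\text{s.t. } f_i(x)\le0,\quad i=1,\dots,k, \tag{11}$$

with $C^2$ functions on a Banach space $X$ and $f_i(\bar x)=0$ for all $i$. In [10, Theorem 5.4] it is treated as problem (1) with $U=X$, $F=(f_0,\dots,f_k)$ and $g$ the maximum of the coordinates. Condition (C) becomes

$$\max_{0\le i\le k}\big(f_i'(\bar x)v+\tfrac12f_i''(\bar x)(h,h)\big)\ge c_0\|h\|^2,\qquad h\in K_c,\ v\in X. \tag{12}$$

Let $c_p(n,k)$ be the supremum of $c_0$ over all such problems for which (H₄) and (12) hold, $\|f_i''(\bar x)\|\le1$ for all $i$, and $K_c$ contains a subspace isometric to $\ell_p^n$. As before, $t=2/p$. The sign $\asymp$ denotes equality up to factors depending only on $p$.

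**Theorem 5.1.** *Let $n\ge23$ and $n^5\le k\le2^n$.*

(a) *If $1\le p\le2$, then*
$$c_p(n,k)\asymp\max\Big\{n^{1-t},\ \frac{\log k}{n}\Big\}.$$

(b) *If $2<p<\infty$, and $m$ is the largest integer in $[1,n]$ with $(en/m)^m\le k$, then*
$$c_p(n,k)\asymp(m/n)^{t(1-t)} .$$

*The lower estimates are attained by problems satisfying the Mangasarian–Fromovitz condition.*

**Proof.** We first reduce the statement to one about quadratic forms. Taking $v=0$ in (12), we obtain $k+1$ forms $Q_i$ of norm at most one on $\ell_p^n$ such that

$$\max_iQ_i(h)\ge c\|h\|_p^2\quad\text{for all } h, \tag{13}$$

with $c=2c_0$.

Conversely, let $k$ forms of norm at most one satisfy (13), with repetitions allowed. On $\ell_p^n\times\mathbb R$, minimize $s$ subject to $\frac12Q_i(x)-s\le0$. The Mangasarian–Fromovitz condition holds at the origin, and $K_c=\ell_p^n\times\{0\}$. Inequality (12) holds with $c_0=c/4$, and (H₄) holds with $(x,s)=(x,0)+(0,s)$. So it suffices to estimate $c$ in (13).

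In the constructions we use the standard fact that an $m$-dimensional normed space has at most $5^m$ unit functionals whose maximum is at least half the norm.

*Upper estimate in* (a). Let $Q$ have norm at most one on $\ell_p^n$. We have $\|x\|_p\le n^{(t-1)/2}\|x\|_2$. Hence the matrix of $Q$ has operator norm at most $n^{t-1}$, and its rows have Euclidean length at most $n^{(t-1)/2}$. Thus $\|Q\|_{HS}\le n^{t/2}$. Also $\operatorname{tr}Q\le n$.

The Hanson–Wright inequality [18] states that, for a vector $\epsilon$ of random signs and $u>0$,
$$\mathbb P\{Q(\epsilon)>\operatorname{tr}Q+C(\sqrt u\,\|Q\|_{HS}+u\|Q\|_{op})\}\le2e^{-u}.$$
Take $u=\log(4k+4)$. Since $\sqrt u\,n^{t/2}$ is the geometric mean of $n$ and $un^{t-1}$, some $\epsilon$ satisfies $Q_i(\epsilon)\le C(n+un^{t-1})$ for all $i$. As $\|\epsilon\|_p^2=n^t$, we get $c\le C(n^{1-t}+u/n)$.

*Lower estimate in* (a). The single form $\|h\|_2^2$ gives $c=n^{1-t}$.

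For the other bound, put $m=\lfloor\frac15\log_5k\rfloor\ge1$ and $l=\lceil n/m\rceil$. Split $h$ into $m$ blocks $h_1,\dots,h_m\in\mathbb R^l$, padding with zeros. By Carathéodory's theorem, there is a random vector $\sigma\in\{-1,1\}^l$ with at most $l^4$ values whose moments of orders two and four agree with those of independent signs. Hölder's inequality then gives $\mathbb E|\langle\sigma,x\rangle|\ge\|x\|_2/\sqrt3$.

The operators $Z_\sigma h=l^{1/p-1}(\langle\sigma,h_j\rangle)_{j\le m}$ act from $\ell_p^n$ to $\ell_p^m$ with norm at most one. They satisfy
$$\max_\sigma\|Z_\sigma h\|_p\ge l^{1/p-1}\big\|(\mathbb E|\langle\sigma,h_j\rangle|)_{j\le m}\big\|_p\ge(3l)^{-1/2}\|h\|_p .$$
Compose them with the norming functionals on $\ell_p^m$ mentioned above, and take squares. We obtain at most $n^45^m\le k$ forms satisfying (13) with $c=1/(12l)\ge m/(24n)$.

*Lower estimate in* (b). Here $5\le m<n$. Put $m'=\lfloor m/5\rfloor\ge m/9$. For each set $S$ of $m'$ coordinates, take the squares of at most $5^{m'}$ norming functionals on $\ell_p(S)$. Their total number is at most
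$$(5en/m')^{m'}\le(45en/m)^{m/5}<(en/m)^m\le k .$$
So we may add the form $n^{t-1}\|h\|_2^2$, which also has norm at most one.

Let $M$ be the maximum of all these forms at $h$, and let $S$ carry the $m'$ coordinates of $h$ that are largest in modulus. Then
$$\|h_S\|_p^2\le4M,\qquad\|h_{S^c}\|_\infty^2\le4M(m')^{-t},\qquad\|h\|_2^2\le n^{1-t}M .$$
Consequently
$$\|h\|_p^2\le\|h_S\|_p^2+\|h\|_2^{2t}\|h_{S^c}\|_\infty^{2(1-t)}\le8(n/m')^{t(1-t)}M .$$

*Upper estimate in* (b). We use a known consequence of Grothendieck's inequality (see [16]), and include its derivation. Let $K_G$ be Grothendieck's constant, and let $Q$ have norm at most one on $\ell_p^n$. For a positive semidefinite matrix $H$, write $d_j=H_{jj}^{1/2}$. Grothendieck's inequality gives
$$\sum Q_{ij}H_{ij}\le K_G\max_{\epsilon,\epsilon'\in\{-1,1\}^n}\sum Q_{ij}\epsilon_id_i\epsilon_j'd_j\le K_G\|(H_{jj})_j\|_{p/2}.$$
Apply the minimax theorem to the matrices $H$ of trace one and the nonnegative part of the unit ball of $(\ell_{p/2}^n)^*$. It yields a vector $w\ge0$ with $\|w\|_{1/(1-t)}\le1$ such that
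$$Q(h)\le K_G\sum w_jh_j^2\quad\text{for all }h .$$
Order the coordinates so that $w$ is nonincreasing. Then $w_j\le j^{t-1}$, and $\sum_{j\le z}w_j\le z^t$ for every $z\ge 1$.

Put $R=n/m$, $\rho=R^{-t}$ and $\theta=\frac t2m^{1-t}\log(eR)$. Let $\xi$ have independent coordinates, equal to $1$ with probability $\rho$ and to $0$ otherwise. Set $W=\sum_{j>m}w_j\xi_j$, so that $Q(\xi)\le K_G(m^t+W)$. Since $e^x-1\le xe^x$,
$$\log\mathbb Ee^{\theta W}\le\theta\rho\sum_{j>m}w_je^{\theta w_j}.$$
We split the sum into two ranges.

- For $m<j\le m\sqrt R$ we have $e^{\theta w_j}\le(eR)^{t/2}$, and these $w_j$ sum to at most $m^tR^{t/2}$.
- For $j>m\sqrt R$ we have $\theta w_j\le\frac t2R^{-(1-t)/2}\log(eR)$, which is bounded in terms of $p$. These $w_j$ sum to at most $n^t=m^t/\rho$.

Hence $\log\mathbb Ee^{\theta W}\le C_p\theta m^t$. By the maximality of $m$, we have $\log k\le2m\log(eR)$, so $\theta m^t\ge\frac t4\log k$. Markov's inequality gives
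$$\mathbb P\{W>(C_p+8/t)m^t\}\le k^{-2}.$$

This applies to each of the $k+1$ forms, and $(k+1)k^{-2}<1/8$. By (8), with $\rho n$ in place of $m$, some realization of $\xi$ has at least $\rho n/2$ nonzero coordinates and satisfies $Q_i(\xi)\le C_p'm^t$ for all $i$. Now (13) yields
$$c\le C_p'\Big(\frac{2m}{\rho n}\Big)^t\le2C_p'\Big(\frac mn\Big)^{t(1-t)}.\qquad\square$$

**Corollary 5.2.** *Let $1\le p<\infty$, $p\ne2$, and $c>0$. There is an $\eta=\eta(p,c)>0$ such that, for all large $n$, the inequality $c_p(n,k)\ge c$ implies $k\ge e^{\eta n}$.*

**Proof.** The function $c_p(n,\cdot)$ is nondecreasing, because constraints can be repeated. By Theorem 5.1, $c_p(n,n^5)\to0$, so we may assume that $n^5\le k\le2^n$. For $p<2$, part (a) now bounds $(\log k)/n$ from below. For $p>2$, part (b) bounds $m/n$ from below, and $k\ge e^m$. □

Both excluded exponents are true exceptions. For $p=2$ the single form $\|h\|_2^2$ satisfies (13) with $c=1$, and for $p=\infty$ the $n$ forms $h_j^2$ do so.
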